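# Convergence Analysis of Counterfactual Regret Minimization in Extensive-Form Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Regret Minimization (CFR) and CFR+ approximate Nash equilibria in two-player zero-sum Extensive-Form Games (EFGs). Their local update rules were recently shown to converge under alternating updates in normal-form potential games. However, that analysis does not extend to game trees, because CFR keeps updating decision points that have no effect on the potential. In this paper, we prove that alternating CFR and CFR+ converge to a single Nash equilibrium, with bounded regret, in every finite potential EFG with perfect recall. We also show that the convergence time of CFR+ has no elementary bound. In a common-payoff game with $O(N)$ nodes, both the current and the average strategies have a constant Nash gap for a number of iterations given by a tower of twos of height $N$. A normalized variant of CFR+ needs only polynomially many iterations.

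## 1 Introduction

An Extensive-Form Game (EFG) describes sequential decisions under imperfect information. Counterfactual Regret Minimization (CFR) [1] runs Regret Matching (RM) [2] at every decision point of such a game. CFR+ [3] uses Regret Matching+ (RM+) and lets the players update in turn. Both approximate Nash equilibria in two-player zero-sum games. The guarantees in other games are much weaker, for example the removal of strictly dominated actions [4]. In this paper, we focus on potential games [5]. They include all common-payoff games, such as cooperative card games and finite-horizon decentralized planning problems.

Whether RM converges in potential games was asked in [6, 7], and the normal-form case has been studied intensively in the last two years. Anagnostides et al. [8] prove polynomial bounds for versions of RM+ and an exponential lower bound for RM. Dewasurendra and Jayawardhana [9] give a self-bounding analysis of RM+. The closest work is by Lin et al. [10]. They prove that alternating RM and RM+ converge to a single Nash equilibrium in normal-form potential games, and that simultaneous RM can fail to converge.

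To our knowledge, the corresponding question for CFR has remained open. In normal form, every increase in regret is paid for by an increase in the potential. In a game tree, the payment is multiplied by the probability that the player reaches the decision point, which may be zero. Such decision points cannot be ignored, since a profitable deviation may pass through them. The results for products of simplices in [8] do not apply either. They feed partial derivatives to RM+ instead of counterfactual values, and they yield stationary points, which need not be Nash equilibria of an EFG. Reach probabilities are also an obstacle in zero-sum games, where the constant-regret results in [11, 12] assume a fully mixed or full-reach equilibrium.

In this paper, we bound the regret at all decision points by the length of the trajectory, and we bound this length by the *square root* of the regret. Together the two bounds force both quantities to be finite. We then show that they can be extremely large. The contributions are:

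- Alternating CFR and CFR+ converge to a single Nash equilibrium in every potential EFG. No assumption on reach probabilities, uniqueness or genericity is needed (Theorem 3.5).
- The time that CFR+ needs to reach a constant accuracy is not bounded by any fixed tower of exponentials in the size of the game (Theorem 4.1).
- Positive initial regrets give an elementary bound, and normalized regrets give a polynomial one (Proposition 3.6).

## 2 Preliminaries

We consider a finite $n$-player EFG with perfect recall and payoffs in $[0,1]$. The decision points (information sets) of player $i$ form a nonempty set $\mathcal J_i$, and $\mathcal J=\bigcup_i\mathcal J_i$. Decision point $j$ has an action set $A_j$ with $2\le |A_j|\le m$. The decision points at which the same player may act next, after choosing $a$ at $j$, form the set $\mathcal C_{j,a}$.

Throughout, $C$ denotes a quantity bounded by a fixed polynomial in the number of nodes. $K$ denotes a quantity that depends on the tree and its information sets, but not on payoffs or chance probabilities. Both may change from line to line.

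### 2.1 Sequence-Form Strategy

A strategy assigns a distribution $\pi_j$ over $A_j$ to each decision point of a player. Let $p_j$ be the player's last (decision point, action) pair before $j$. The sequence form is defined by $x[j,a]=x[p_j]\pi_j[a]$, where $x[p_j]=1$ if there is no such pair. The expected payoff $u_i(x)$ of a profile $x=(x_1,\dots,x_n)$ is affine in each player's sequence form.

### 2.2 Nash Equilibrium and Potential Games

The Nash gap of a profile is
$$\operatorname{Gap}(x)=\max_i\max_{x_i'}\{u_i(x_i',x_{-i})-u_i(x)\}.$$
A Nash equilibrium has gap zero. The game is a *potential game* if there is a function $\Phi$ such that
$$\Phi(x_i',x_{-i})-\Phi(x)=u_i(x_i',x_{-i})-u_i(x)\quad\text{for all }i,\ x_i',\ x.$$
Changing the players' strategies one at a time from a fixed profile shows that $\Phi$ is affine in each $x_i$ and that $\max\Phi-\min\Phi\le n$. In a common-payoff game, $\Phi$ is the payoff.

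### 2.3 Counterfactual Regret Minimization (CFR)

Fix $x_{-i}$. Let $\ell[j,a]$ be the sum of player $i$'s payoffs over the leaves where its last move is $(j,a)$, weighted by the reach probabilities of chance and the other players. The counterfactual values and instantaneous regrets are
$$v_j[a]=\ell[j,a]+\sum_{j'\in\mathcal C_{j,a}}V_{j'},\qquad V_j=\langle v_j,\pi_j\rangle,\qquad r_j=v_j-V_j\mathbf 1.$$
The values lie in $[0,1]$. For a fixed strategy of player $i$, they are $C$-Lipschitz in $x_{-i}$.

Each decision point stores a vector $R_j$. CFR replaces it by $R_j+r_j$, and CFR+ replaces it by $[R_j+r_j]^+$. Let $Q_j=[R_j]^+$. Both algorithms play $\pi_j=Q_j/\|Q_j\|_1$, or the uniform distribution if $Q_j=0$. We allow any initial $R_j\in[0,1]^{A_j}$. The standard choice is zero.

Unless stated otherwise, updates are *alternating*. In iteration $t$, the players take turns in a fixed order. Each computes all its $r_j$ at the latest profile and then updates all its decision points. This takes $x^t$ to $x^{t+1}$. The average strategy is $\bar x^T=\sum_{t\le T}\omega_tx^t$, where the weights sum to one and are either uniform or proportional to $t$.

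We need two facts. The first is the regret decomposition of [1], in the exact form stated in [13]. As in [13], we will use it with the next iterate as the comparator.

**Lemma 2.1.** *Fix $x_{-i}$, and let primes refer to a second strategy of player $i$. Then*
$$V_j'-V_j=\langle r_j,\pi_j'\rangle+\sum_a\pi_j'[a]\sum_{j'\in\mathcal C_{j,a}}(V'_{j'}-V_{j'}),\tag{1}$$
$$u_i(x_i',x_{-i})-u_i(x)=\sum_{j\in\mathcal J_i}x'[p_j]\langle r_j,\pi_j'\rangle.\tag{2}$$

The second concerns one update at one decision point. Write $\rho=\|Q\|_2$, $d=Q'-Q$ and $J=\langle r,\pi'\rangle$, where primes denote updated quantities. Let $\lambda$ be the minimum of $1$ and all positive values of $\rho$ in the run. By part (i) below, the norms never decrease, so $\lambda>0$.

**Lemma 2.2.** *For both CFR and CFR+:*

1. $J\ge0$, $\ \|d\|_2^2\le\|Q'\|_1J$, $\ \rho'^2\ge\rho^2+\|d\|_2^2$, *and* $\rho'-\rho\le\sqrt m\,J$.
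2. *If $Q'=0$, then $\pi'=\pi$. Otherwise, $\|\pi'-\pi\|_1^2\le 4m\|d\|_2^2/\|Q'\|_1^2\le4mJ/\rho'$.*
3. $\sum_a\pi[a]r[a]^2\le\sqrt m\,\rho'J/\lambda$.

Parts (i) and (ii) are known; see [10, Lemma 2] and the earlier forms in [8, 13, 14]. Both lemmas are proved in Appendix A.

## 3 Convergence Analysis and its Applications

Let $J_j^t$ and $d_j^t$ refer to the update of $j$ in iteration $t$, and let $\rho_j^t$ be the norm after it. Define
$$h_t=\sum_{j\in\mathcal J}x^{t+1}[p_j]J_j^t,\qquad \delta_t=\|x^{t+1}-x^t\|_\infty,\qquad L_T=\sum_{t\le T}\delta_t,\qquad P_T=\max\{1,\max_j\rho_j^T\}.$$
Under alternating updates, (2) gives $h_t=\Phi(x^{t+1})-\Phi(x^t)$. Hence $\sum_th_t\le n$.

In normal form, all reach probabilities equal one. From zero initial regrets, Lemma 2.2 then gives $\rho_j^T\le n\sqrt m$. For RM+, it follows that a player can gain more than $\epsilon$ by deviating in at most $n^2m/\epsilon^2$ of its turns. In a game tree, $h_t$ does not control $J_j^t$, so a different argument is needed. The proofs for this section are in Appendix B.

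### 3.1 Path Length and Regret

First, $h_t$ still controls movement in sequence form.

**Lemma 3.1.** $\delta_t\le C\sqrt{h_t/\lambda}$.

Second, a player's own update raises $V_j$ whether or not the player reaches $j$. Only the movement of the other players can lower it.

**Lemma 3.2.** *For every $j$, $\sum_{t\le T}J_j^t\le1+CL_T$. Consequently, $P_T\le C(1+L_T)$.*

To bound $L_T$, we use the square-root coordinates familiar from replicator dynamics [15]. Write $\pi_j[a]=\xi_j[a]^2$. Then $\Phi$ becomes a polynomial $F(\xi)$ of degree at most $2|\mathcal J|$ on a product $\mathcal M$ of unit spheres. Let $\xi^t$ be the nonnegative point representing the strategies at the start of iteration $t$. Its tangential gradient ignores unplayed actions, which allows us to treat CFR and CFR+ together.

**Lemma 3.3.** *For $t\le T$, $\|\nabla_{\mathcal M}F(\xi^t)\|_2\le C\sqrt{P_Th_t/\lambda}$.*

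The next lemma is a discrete version of the length bound for gradient curves due to Kurdyka and D'Acunto [16, 17]. Lin et al. [10] use a related gradient inequality in normal form, where the regrets are already known to be bounded. Here we need the explicit dependence on $B$.

**Lemma 3.4.** *If $\|\nabla_{\mathcal M}F(\xi^t)\|_2\le B\sqrt{h_t}$ for all $t\le T$, then $\sum_{t\le T}\sqrt{h_t}\le K(1+B)$.*

### 3.2 Convergence Theorem

The four lemmas give $P_T\le C(1+L_T)$ and $L_T\le K\sqrt{P_T}/\lambda$. This leads to the first main result.

**Theorem 3.5.** *In every potential EFG, alternating CFR and CFR+ satisfy the following.*

1. *For all $T$, both $L_T$ and every cumulative counterfactual regret $\sum_{t\le T}r_j^t[a]$ are at most $K/\lambda^2$.*
2. *The iterates $x^t$ converge to a Nash equilibrium, and $\bar x^T$ converges to the same equilibrium.*
3. *For CFR+, $\sum_{t=1}^\infty\operatorname{Gap}(x^t)^2\le K/\lambda^4$.*

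In particular, at most $K/(\lambda^4\epsilon^2)$ iterates of CFR+ have a gap above $\epsilon$.

### 3.3 Other Implementations of CFR+

If the regrets are initialized to $c\mathbf 1$ with $0<c\le1$, then $\lambda\ge c$, and the bounds no longer depend on the run. We also consider *normalized CFR+*, which starts from uniform strategies and alternately applies $\pi_j'\propto[\pi_j+r_j]^+$.

**Proposition 3.6.** *In every potential EFG and for every $\epsilon\in(0,1]$:*

1. *Alternating CFR+ reaches gap $\epsilon$ within $\exp(C/(\lambda\epsilon^2))$ iterations.*
2. *Normalized CFR+ reaches gap $\epsilon$ within $C/\epsilon^4$ iterations.*
3. *CFR+ with simultaneous updates satisfies $\frac1T\sum_{t\le T}\operatorname{Gap}(x^t)^2\to0$.*

Part (iii) fails for simultaneous CFR, already in normal form [10].

## 4 A Non-Elementary Lower Bound

With zero initial regrets, $\lambda$ is determined by the run. We now show that the algorithm itself can make it extremely small. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$.

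**Theorem 4.1.** *There is an absolute constant $\epsilon_0>0$ with the following property. For every $N\ge1$, there is a common-payoff EFG with perfect recall, 25 players and $O(N)$ nodes in which alternating CFR+, started from zero regrets, satisfies:*

1. *Every profile occurring in the first $\operatorname{tow}(N)$ iterations has gap at least $\epsilon_0$. This includes the profiles between two players' updates.*
2. *$\operatorname{Gap}(\bar x^T)\ge\epsilon_0$ for all $T\le\operatorname{tow}(N)$, under both uniform and linear averaging.*

*All chance moves are uniform, and the payoffs come from a finite set of rationals that does not depend on $N$.*

The game contains a circuit whose strategies keep flipping. One player, the *bettor*, could profit from the flips. However, it must act twice to do so, and its second decision is always one iteration late. From iteration 3 on, it has a constant gain available at each of its own turns, which is impossible in normal form.

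### 4.1 The Circuit

A *switch* is a decision point with actions $0$ and $1$. Let $p$ be its probability of action $1$. The value of a *plain* switch is $p$, and the value of a *signed* switch is $2p-1$. We use the same symbol for a switch and its value.

The circuit has $N$ levels. Each contains the following switches, listed in update order.

| Role | Switches | Type | Notation |
|---|---|---|---|
| clock | $c_1^\pm,c_2^\pm,c_3^\pm$ | plain | $z_i=c_i^+-c_i^-$ |
| amplifiers | $e,e'$ | signed | |
| register | $w_1^\pm,w_2^\pm,w_3^\pm$ | plain | $w_i=w_i^++w_i^-$, $\ W=w_1w_2w_3$ |
| flag | $b$ | signed | |
| eraser | $y$ | plain | |
| gate | $g$ | plain | |

Each $\pm$ pair has one owner, so a level uses 11 players. One team of 11 owns all odd levels, and another owns all even levels. Two more players own signed switches $\tau_1,\tau_2$, which set the initial state; a similar device appears in [10, Lemma 4]. The update order is: bettor, odd team, even team, $\tau_2$, $\tau_1$.

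A superscript $(k)$ denotes the level and is omitted for level $k$ itself. Let $\theta=10^{-12}$ and $w_i^{(0)}=0$. Define
$$\begin{aligned}
\Psi_k={}&100(z_1z_2+z_2z_3-z_3z_1)+\tfrac12(e+e')z_1z_2z_3\\
&+\tfrac12(1+b)W-c_1^+\sum_iw_i^--c_1^-\sum_iw_i^+\\
&+g\,(c_1^++c_1^--\theta)+y\Big(2b-\sum_iw_i^{(k-1)}\Big)+\sigma_kS_k,
\end{aligned}$$
where $S_k=c_1^++w_1^++w_2^+$. The *seeds* are
$$\sigma_1=2^{-4000}(1-\tau_2),\qquad \sigma_k=g^{(k-1)}W^{(k-1)}\quad(k>1).$$

A seed $\sigma$ starts the clock, which changes sign in each iteration and grows geometrically. It reaches $\theta$ after $s\approx\log(1/\sigma)$ iterations. Meanwhile, the register repeatedly multiplies its own entries and shrinks to at most $\sigma^{2^s}$. The gate then passes this number to the next level.

### 4.2 The Game

Chance selects one of three branches uniformly. The owner of a switch observes only which switch it is playing.

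- **Start branch.** The expected payoff is $\tau_1(2+\tau_2)$.
- **Circuit branch.** Expand $\tau_1\sum_k\Psi_k-2(1-\tau_1)\sum_{\text{plain}}p$ into $O(N)$ monomials in the probabilities, without collecting terms across levels. Chance selects a monomial uniformly, and its switches are played. If all choose $1$, the payoff is the coefficient times a fixed positive constant, chosen so that these payoffs lie in $[-\frac12,\frac12]$. Otherwise the payoff is zero.
- **Betting branch.** The bettor chooses *out* or one of $3N$ bets. After choosing a bet, it cancels (action $0$) or confirms (action $1$). Out and cancel pay zero. With $b^{(N+1)}=0$, the confirmed bets have expected payoffs
$$B_{k,\pm}=\pm3e^{(k)}-2-4b^{(k+1)},\qquad B_{k,0}=10\big(b^{(k)}-b^{(k+1)}\big)\big(1-e^{(k)}e'^{(k)}\big)-2.$$

In the first and third branches, the switches in the formula are played, and the formula is evaluated at the realized signs. The switches on any path have distinct owners. So the game has perfect recall, and the expected payoffs are as stated.

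Finally, a fixed positive affine map sends the payoffs into $[0,1]$. It leaves the strategies unchanged and scales all gaps by a constant, so we analyze the unscaled game. The proof of Theorem 4.1 is in Appendix C.

## 5 Conclusions and Future Work

We have shown that alternating CFR and CFR+ converge to a Nash equilibrium in every potential EFG, and that the convergence time of CFR+ is non-elementary in the worst case. The slow convergence comes from the zero initialization, which lets a decision point react fully to arbitrarily small values.

Some questions remain. The lower bound uses exact arithmetic and 25 players, and the worst case for two players is unknown. For simultaneous CFR+, we only show that the fraction of iterates with a large gap vanishes. For vanilla CFR, we give no convergence rate.

## References

[1] M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NeurIPS, 2007.

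[2] S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.

[3] O. Tammelin. Solving large imperfect information games using CFR+. arXiv:1407.5042, 2014.

[4] R. Gibson. Regret minimization in non-zero-sum games with applications to building champion multiplayer computer poker agents. arXiv:1305.0034, 2013.

[5] D. Monderer, L. Shapley. Potential games. *Games and Economic Behavior*, 1996.

[6] J. Marden, G. Arslan, J. Shamma. Regret based dynamics: convergence in weakly acyclic games. AAMAS, 2007.

[7] R. Kleinberg, G. Piliouras, É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. STOC, 2009.

[8] I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer, T. Sandholm. Convergence of regret matching in potential games and constrained optimization. ICLR, 2026.

[9] P. Dewasurendra, S. Jayawardhana. Self-bounding regret matching+ in potential games and product-simplex optimization. arXiv:2608.17417, 2026.

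[10] T. Lin, Q. Qian, Y. Shi, J. Li. Does regret matching converge in potential games? arXiv:2612.30801, 2026.

[11] B. H. Zhang, I. Anagnostides, T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence. arXiv:2510.04407, 2025.

[12] M. Sullins, I. Kash. IR-PRM+ with previous-utility prediction: constant regret and best-iterate convergence. arXiv:2610.19016, 2026.

[13] W. Liu, H. Jiang, B. Li, H. Li. Equivalence analysis between counterfactual regret minimization and online mirror descent. arXiv:2110.04961, 2021.

[14] N. Burch, M. Moravčík, M. Schmid. Revisiting CFR+ and alternating updates. *JAIR*, 2019.

[15] E. Akin. *The Geometry of Population Genetics*. Springer, 1979.

[16] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 1998.

[17] D. D'Acunto, K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bulletin of the London Mathematical Society*, 2006.

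[18] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

## Appendix A: Counterfactual Regret Minimization

### A.1 Proof for Lemma 2.1

We have $V_j'-V_j=\langle v_j'-v_j,\pi_j'\rangle+\langle r_j,\pi_j'\rangle$. Substituting the definition of $v_j$ gives (1). The payoff difference is the sum of $V_j'-V_j$ over the player's first decision points. Unrolling (1) gives (2). ∎

### A.2 Proof for Lemma 2.2

We have $\langle r,Q\rangle=0$, and each $d[a]$ lies between $0$ and $r[a]$. Moreover, $d[a]\ge r[a]$ when $Q[a]>0$, and $d[a]\le r[a]$ when $Q'[a]>0$.

(i) Since $\langle Q,d\rangle\ge\langle Q,r\rangle=0$, we get $\rho'^2\ge\rho^2+\|d\|_2^2$. If $Q'=0$, then $Q=0$, $\pi'=\pi$ and $J=0$. Otherwise,
$$\|Q'\|_1J=\langle r,Q'\rangle=\langle r,d\rangle\ge\|d\|_2^2,$$
$$\rho'(\rho'-\rho)\le\langle Q',d\rangle\le\langle Q',r\rangle\le\sqrt m\,\rho'J.$$

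(ii) From $Q=\|Q\|_1\pi$ we get $\|Q'\|_1(\pi'-\pi)=d-\langle d,\mathbf 1\rangle\pi$. The right side has $\ell_1$ norm at most $2\sqrt m\|d\|_2$. Now apply (i).

(iii) Since $\langle r,d\rangle\le\sqrt m\,\rho'J$, it suffices to show $\lambda\sum_a\pi[a]r[a]^2\le\langle r,d\rangle$.

Suppose $Q\ne0$. When $\pi[a]>0$, we have $d[a]=\max\{r[a],-Q[a]\}$. As $|r[a]|\le1$,
$$r[a]d[a]\ge r[a]^2\min\{1,Q[a]\}\ge\lambda\pi[a]r[a]^2.$$
The other coordinates contribute nonnegative terms.

Suppose $Q=0$. By (i), $Q$ has always been zero. So the initial $R$ was zero and all previous distributions were uniform. For CFR, the entries of $R$ therefore sum to zero, which forces $R=0$. For CFR+, $R=Q=0$. In both cases $d=[r]^+$ and $\sum_ar[a]=0$. Hence
$$\|[-r]^+\|_2^2\le\|[r]^+\|_1^2\le(|A_j|-1)\|[r]^+\|_2^2,$$
and $\|r\|_2^2/|A_j|\le\|[r]^+\|_2^2=\langle r,d\rangle$. ∎

## Appendix B: Convergence Analysis

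### B.1 Proof for Lemma 3.1

For one player's update,
$$x'[j,a]-x[j,a]=x'[p_j](\pi_j'[a]-\pi_j[a])+(x'[p_j]-x[p_j])\pi_j[a].$$
Induction down the tree gives $\delta_t\le\sum_jx^{t+1}[p_j]\|\pi_j^{t+1}-\pi_j^t\|_1$. By the Cauchy–Schwarz inequality and Lemma 2.2(ii),
$$\delta_t^2\le|\mathcal J|\sum_jx^{t+1}[p_j]\,\|\pi_j^{t+1}-\pi_j^t\|_1^2\le Ch_t/\lambda.\qquad∎\tag{3}$$

### B.2 Proof for Lemma 3.2

All $J_j^t$ are nonnegative. By (1) and induction up the tree, the owner's update in iteration $t$ raises $V_j$ by at least $J_j^t$. Before its next turn, the other players change $V_j$ by at most $C(\delta_t+\delta_{t+1})$. Since $V_j\in[0,1]$, summing gives $\sum_{t\le T}J_j^t\le1+CL_T$. Lemma 2.2(i) then gives $\rho_j^T\le\sqrt m\,(2+CL_T)$. ∎

The proofs of Lemmas 3.1 and 3.2 also apply to simultaneous updates.

### B.3 Proof for Lemma 3.3

As a function of $\pi_j$ alone, $\Phi$ equals $x[p_j]\langle v_j,\pi_j\rangle$ plus a constant. Substituting $\pi_j[a]=\xi_j[a]^2$ and projecting onto the tangent space gives
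$$\nabla_{\mathcal M}F(\xi)[j,a]=2x[p_j]\,\xi_j[a]\,r_j[a].$$
At $\xi^t$, this formula uses the regrets at the start of iteration $t$. They differ from the regrets $r_j^t$ used in the update by at most $C\delta_t$, because only other players have moved in between. Also, $x^t[p_j]\le x^{t+1}[p_j]+\delta_t$. Therefore
$$\|\nabla_{\mathcal M}F(\xi^t)\|_2^2\le C\sum_jx^{t+1}[p_j]\sum_a\pi_j^t[a]\,r_j^t[a]^2+C\delta_t^2.$$
By Lemmas 2.2(iii) and 3.1, the right side is at most $CP_Th_t/\lambda$. ∎

### B.4 Proof for Lemma 3.4

We use two standard facts about semialgebraic sets [18, Chapters 3, 6 and 7].

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- For a semialgebraic family of functions of one real variable, a uniformly bounded number of points cuts the domain of each function into open intervals on which it is continuously differentiable and monotone.

Since $\mathcal M$ is compact and connected, $F(\mathcal M)$ is an interval. For $\phi\in F(\mathcal M)$, let $\mu(\phi)$ be the minimum of $\|\nabla_{\mathcal M}F\|_2$ on $\{F=\phi\}$. Choose a minimizer $\gamma(\phi)$ that depends semialgebraically on $\phi$ and on the coefficients of $F$.

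Apply the second fact to $\mu$ and to the coordinates of $\gamma$. This gives at most $K_0$ cut points, including the endpoints of $F(\mathcal M)$, where $K_0$ depends only on the tree. Each coordinate of $\gamma$ is piecewise monotone and lies in $[-1,1]$. So the total length of the pieces of $\gamma$ is at most some $K_1$ that also depends only on the tree.

Differentiating $F(\gamma(\phi))=\phi$ gives $1\le\mu(\phi)\|\gamma'(\phi)\|_2$ between cut points. Hence
$$\int_{F(\mathcal M)}\frac{d\phi}{\mu(\phi)}\le K_1.$$

Call $t<T$ *regular* if $h_t>0$ and $[F(\xi^t),F(\xi^{t+1})]$ contains no cut point. Let $I_t$ be the integral of $1/\mu$ over this interval. There $\mu$ is monotone, so it is at most $B(\sqrt{h_t}+\sqrt{h_{t+1}})$. The interval has length $h_t$, so
$$\sqrt{h_t}\le\sqrt{BI_t\big(\sqrt{h_t}+\sqrt{h_{t+1}}\big)}\le BI_t+\tfrac14\big(\sqrt{h_t}+\sqrt{h_{t+1}}\big).$$
The intervals have disjoint interiors. At most $2K_0+1$ indices $t\le T$ with $h_t>0$ are not regular, and each has $h_t\le n$. Thus $H=\sum_{t\le T}\sqrt{h_t}$ satisfies $H\le BK_1+H/2+(2K_0+1)\sqrt n$. ∎

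### B.5 Proof for Theorem 3.5

(i) Lemmas 3.3 and 3.4 give $\sum_{t\le T}\sqrt{h_t}\le K\sqrt{P_T/\lambda}$. By Lemma 3.1, $L_T\le K\sqrt{P_T}/\lambda$. By Lemma 3.2, $P_T\le K\sqrt{P_T}/\lambda$. So both $P_T$ and $L_T$ are at most $K/\lambda^2$. For both algorithms, $\sum_{t\le T}r_j^t[a]\le\rho_j^T\le P_T$.

(ii) The path has finite length, so $x^t$ converges to some $x^*$, and so do the averages. Let $\tilde x_{-i}^t$ be the other players' strategies at the turn of player $i$ in iteration $t$. For any $x_i'$, equation (2) gives
$$\sum_{t\le T}\big(u_i(x_i',\tilde x^t_{-i})-u_i(x_i^t,\tilde x^t_{-i})\big)=\sum_{j\in\mathcal J_i}x'[p_j]\Big\langle\sum_{t\le T}r_j^t,\pi_j'\Big\rangle\le|\mathcal J|P_T.$$
Dividing by $T$ and taking the limit gives $u_i(x_i',x^*_{-i})\le u_i(x^*)$.

(iii) In CFR+, $d[a]=r[a]$ whenever $r[a]>0$. By (2), a player can gain at most $\sum_j\|d_j^t\|_2$ by deviating at its turn. Therefore
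$$\operatorname{Gap}(x^t)\le\sum_j\|d_j^t\|_2+C\delta_t.\tag{4}$$
Lemma 2.2(i) gives $\sum_{t\le T}\|d_j^t\|_2^2\le P_T^2$. With Lemma 3.2, we obtain
$$\sum_{t\le T}\operatorname{Gap}(x^t)^2\le C(1+L_T^2).\tag{5}$$
Now apply part (i). ∎

### B.6 Proof for Proposition 3.6

(i) Suppose the first $T$ gaps exceed $\epsilon$. By (5), $\epsilon^2t\le C(1+L_t^2)$ for all $t\le T$. Divide by $t^2$ and sum. Hardy's inequality, $\sum_t(L_t/t)^2\le4\sum_t\delta_t^2$, and (3) give $\epsilon^2\log T\le C/\lambda$.

(ii) Each update is an RM+ update from $Q=\pi_j$. So $\rho'\ge1/\sqrt m$ and $\|Q'\|_1\le m+1$. Inequality (3) holds with $\lambda=1/\sqrt m$, which gives $\sum_t\delta_t^2\le C$ and $L_T\le C\sqrt T$. The first claim of Lemma 3.2 holds with the same proof. Hence
$$\sum_{t\le T}\|d_j^t\|_2^2\le(m+1)\sum_{t\le T}J_j^t\le C\sqrt T.$$
By (4), the smallest of the first $T$ gaps is at most $CT^{-1/4}$.

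(iii) Expanding the change of $\Phi$ one player at a time gives $\Phi(x^{t+1})-\Phi(x^t)\ge h_t-C\delta_t^2$. Split the sum in (3) according to whether $\rho_j^t\ge\Lambda$, and use the two bounds in Lemma 2.2(ii). For a sufficiently large constant $\Lambda$,
$$\Phi(x^{t+1})-\Phi(x^t)\ge\frac{h_t}2-\frac C{\lambda^2}\sum_{j:\,\rho_j^t<\Lambda}\|d_j^t\|_2^2.$$
By Lemma 2.2(i), the last sum totals at most $|\mathcal J|\Lambda^2$ over all $t$. So $\sum_th_t<\infty$, and (3) gives $\sum_t\delta_t^2<\infty$. Applying the Cauchy–Schwarz inequality to the tails yields $L_T=o(\sqrt T)$. Inequality (5) also holds for simultaneous updates, and the claim follows. ∎

## Appendix C: Proof for Theorem 4.1

### C.1 A Single Switch

Let a switch have state $Q=(q_0,q_1)$, and call $D=v[1]-v[0]$ its *drive*. The RM+ update is
$$q_0'=[q_0-pD]^+,\qquad q_1'=[q_1+(1-p)D]^+.$$
For $q>0$, this gives four rules.

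- **Rest.** The state $(q,0)$ is unchanged if $D\le0$.
- **Write.** If $D>0$, then $(q,0)$ becomes $(q,D)$, with $p=D/(q+D)$.
- **Erase.** If $0<q_1\le q$ and $D\le-2q_1$, then $(q,q_1)$ becomes $(q+p|D|,0)$.
- **Latch.** The state $(0,0)$ is unchanged if $D=0$. If $D>0$, it becomes $(0,D/2)$, and then $p=1$ for as long as $D\ge0$.

Multiplying all counterfactual values at one decision point by a positive constant does not affect its strategies. We therefore omit the constant factors that come from chance and from scaling.

### C.2 Initialization

The bettor updates first, when every bet has $B=-2$. Each confirmation switch moves to $(1,0)$. At the bettor's first decision point, all bets have value $-1$, so only out receives positive regret.

We first study the run in which the bettor is frozen at out from then on. Section C.4 shows that this is the actual run. The betting branch then contributes nothing to the other players' values.

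The circuit branch contributes at most $1$ in absolute value to the drives of $\tau_1$ and $\tau_2$. The start branch contributes $2(2+\tau_2)$ and $2\tau_1$, respectively. While $\tau_1=0$, the total drive of $\tau_2$ is exactly zero. So $\tau_1$ latches to $1$ in iteration 1, and $\tau_2$ latches to $1$ in iteration 2.

During iteration 1, the plain circuit switches have drive $-2$ and the signed ones have drive $0$. Their states become $(1,0)$ and $(0,0)$, respectively. Call a level in this condition *dormant*.

From iteration 2 on, the drives in level $k$ are as follows. Here $\hat e=(e+e')/2$, and variables of level $N+1$ are zero.

| Switch | Drive |
|---|---|
| $c_1^\pm$ | $\pm\big(100(z_2-z_3)+\hat ez_2z_3\big)-\sum_iw_i^\mp+g$, plus $\sigma_k$ for $c_1^+$ |
| $c_2^\pm$ | $\pm\big(100(z_1+z_3)+\hat ez_1z_3\big)$ |
| $c_3^\pm$ | $\pm\big(100(z_2-z_1)+\hat ez_1z_2\big)$ |
| $e,e'$ | $z_1z_2z_3$ |
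| $w_i^\pm$ | $\big(\frac{1+b}2+gS_{k+1}\big)\prod_{i'\ne i}w_{i'}-c_1^\mp-y^{(k+1)}$, plus $\sigma_k$ for $w_1^+$ and $w_2^+$ |
| $b$ | $W+4y$ |
| $y$ | $2b-\sum_iw_i^{(k-1)}$ |
| $g$ | $c_1^++c_1^--\theta+WS_{k+1}$ |

A dormant level stays dormant while its seed is zero. Adjacent levels belong to different teams, so their turns alternate. The two amplifiers of a level always receive the same drive, so they agree at the start of every iteration.

### C.3 The Life of a Level

Call the first turn of level $k$ with a positive seed, from iteration 2 on, its *step 1*. Number its later turns consecutively.

**Lemma C.1.** *Every level $k$ has a step 1, and the following hold.*

1. *Its flag is $0$ until its update in step 1, and is $1$ afterwards.*
2. *Its gate first becomes positive in some step $s_k$. If $k<N$, the next turn of level $k+1$ is that level's step 1.*
3. *In each step $l\le s_k$, the updated amplifiers satisfy $(-1)^{l-1}e\ge0.98$.*
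4. *$s_1>100$ and $s_{k+1}>100\cdot2^{s_k}$.*

*Proof.* We use induction on $k$. The hypothesis is that the following hold when step 1 of level $k$ begins:

- Levels $k,\dots,N$ are dormant, and $\sigma:=\sigma_k\in(0,2^{-4000}]$.
- If $k>1$, each register switch of level $k-1$ has $q_0\ge1$ and $q_1\le2^{-4000}$, and $\sigma_{k-1}=0$ in all later turns of that level.

This holds for $k=1$ in iteration 2. While the gate of level $k$ is zero, all later levels stay dormant, so $S_{k+1}=y^{(k+1)}=0$. For now, assume that $\sigma_k=0$ in every step after the first. We verify this below using only step 1.

*Clock and register.* Consider the steps up to and including the one in which the gate becomes positive. Index the update of pair $i$ in step $l$ by $\nu=3(l-1)+i$. We claim that, in both the clock and the register, the switch with sign $(-1)^{l-1}$ is written and its partner ends at zero. We also claim that the written values $\alpha_\nu$ (clock) and $\beta_\nu$ (register) satisfy
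$$\sigma/2\le\alpha_1\le\sigma,\qquad30\alpha_{\nu-1}\le\alpha_\nu\le101\alpha_{\nu-1}\quad(\nu\ge2),\tag{6}$$
$$0<\beta_1,\beta_2\le\sigma,\qquad0<\beta_\nu\le\beta_{\nu-1}\beta_{\nu-2}\quad(\nu\ge3),\tag{7}$$
and that every clock switch has $q_0\in[1,2]$. We prove this by induction over the updates.

For $\nu=1$, the drives of $c_1^+$ and $c_1^-$ are $\sigma$ and $0$, so $\alpha_1=\sigma/(1+\sigma)$.

Let $\nu\ge2$ and put $\alpha_0=0$. By the table, the clock switch to be written has drive $100(\alpha_{\nu-1}-\alpha_{\nu-2})$, and its partner has the opposite drive, up to two error terms. The first is at most $\alpha_{\nu-1}\alpha_{\nu-2}\le\alpha_{\nu-1}/30$. The second comes from the register. It is at most $3\sigma$ and occurs only for $\nu\ge4$, when $\alpha_{\nu-1}\ge450\sigma$. So the two drives have the claimed signs, and their magnitudes lie in $[95\alpha_{\nu-1},101\alpha_{\nu-1}]$.

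If $l\ge2$, the gate stayed at zero in step $l-1$, so $\alpha_{3l-5}\le\theta$. Together with $\sigma\le\theta$, this shows that the magnitudes are at most $101^5\theta<1/50$ in every case. The write rule gives $\alpha_\nu\in[D/3,D]$, which proves (6).

For $\nu\le3$, the partner rests. For $\nu\ge4$, it has $q_1\le3\alpha_{\nu-3}$ and is erased. Its $q_0$ increases by at most $\alpha_{\nu-3}$. These increases sum to less than one, because the $\alpha_\nu$ grow geometrically and stay below $1/50$.

The register is updated after the clock, when $c_1^{\pm}$ equals $\alpha_{3l-2}$ for the sign of the step and $0$ for the other sign. The register switch to be written has drive $\sigma$ if $\nu\le2$, and $\frac{1+b}2\beta_{\nu-1}\beta_{\nu-2}$ otherwise. The drive of $b$ is never negative, so $b\in\{0,1\}$. As $q_0\ge1$, this proves (7). The partner has $q_1\le\sigma$ and drive at most $\sigma^2-\alpha_{3l-2}$. This is negative for $l=1$ and below $-2\sigma$ for $l\ge2$. So the partner rests or is erased, and the claim holds.

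*Removing the seed.* In step 1, $W>0$ when the flag is updated. So the flag latches permanently, which proves (i).

For $k=1$, the seed is zero after step 1 because $\tau_2=1$. For $k>1$, the eraser has drive at least $1$ in step 1, so $y\ge1/2$. In the next turn of level $k-1$, each of its register switches has drive at most $4\cdot2^{-4000}-1/2$. All of them therefore end at zero. Afterwards, their products and their seed are zero, so their drives are nonpositive and they rest forever. Hence $\sigma_k=0$ from step 2 on, as assumed.

*Amplifiers.* Their drive in step $l$ is $(-1)^{l-1}M_l$, where $M_l=\alpha_{3l-2}\alpha_{3l-1}\alpha_{3l}$. By (6), $M_{l+1}\ge30^9M_l$. We claim that after step $l$ the favored action has probability at least $0.99$ and $q_0+q_1\le2M_l$.

For $l=1$, this follows from the latch rule. In step $l+1$, the newly favored action gains regret between $0.99M_{l+1}$ and $M_{l+1}$, while the other coordinate stays at most $2M_l$. This proves the claim, and hence (iii).

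*The next seed.* The gate becomes positive in the first step $s_k$ with $\alpha_{3s_k-2}>\theta$. This step exists by (6). Since $\sigma\le\theta^2$ and $101^3<2^{20}$, we have $\sigma^{-1/2}\le\theta/\sigma<2^{20s_k}$. That is,
$$s_k>\tfrac1{40}\log_2(1/\sigma).\tag{8}$$
By (7), $\beta_\nu\le\sigma^{f_\nu}$, where $f_\nu$ is the $\nu$-th Fibonacci number. Since $f_{3s}\ge2^s$, the next turn of level $k+1$ has seed
$$0<gW\le\beta_{3s_k}\le\sigma^{2^{s_k}}.$$
This proves (ii) and the induction hypothesis for $k+1$. Applying (8) to each level gives (iv). ∎

### C.4 The Bettor Stays Out

By Lemma C.1, $s_N\ge\operatorname{tow}(N)$. We consider only the first $s_N$ iterations. Call level $k$ *current* at a profile if $b^{(k)}=1$ and $b^{(k+1)}=0$. Once the first flag latches, exactly one level is current at every profile. Its amplifiers were last updated in a step $l\le s_k$, so $|e^{(k)}|\ge0.98$.

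At each turn of the bettor, $B_{k,0}\le10(1-0.98^2)-2<0$. So the corresponding confirmation switch rests.

The value $B_{k,\pm}$ is $-2$ before level $k$ is current and at most $-3$ afterwards. While the level is current, the value alternates between $[0.94,1]$ and values below $-4$. Thus, whenever it is positive, it is at most $1$, and at the next turn it is at most $-3$. The confirmation switch starts at $(1,0)$. It is written whenever the value is positive and erased at the following turn.

Consequently, the confirmation probability is zero at the start of every turn in which the bet is profitable. At the bettor's first decision point, every bet therefore has value $pB\le0$, and none receives positive regret. By induction on time, the bettor stays out, and the frozen run is the actual run.

### C.5 The Nash Gap

*Current strategies.* Until the first flag latches in iteration 2, the owner of $\tau_1$ or of $\tau_2$ gains at least $\frac13(1-\frac12)$ by choosing action $1$. Afterwards, some level $k$ is current. The bettor then gains at least $0.94/3$ by choosing and confirming the better of the bets $B_{k,\pm}$. This proves part (i).

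*Average strategies.* The other players' switches are averaged coordinatewise. The bettor's average is its initial strategy with weight $\omega_1$, and out with the remaining weight. Let $\bar B$ denote the values of the bets against the averaged strategies, and let $B^*=\max\{0,\max\bar B\}$.

Since $\bar B_{k,+}+\bar B_{k,-}\le-4$, the initial strategy earns at most
$$\frac{N(B^*-4)}{2(3N+1)}\le\frac{B^*}6-\frac12$$
in the betting branch. Hence
$$3\operatorname{Gap}(\bar x^T)\ge\tfrac56B^*+\tfrac12\omega_1.\tag{9}$$
If $T<100$, then $\omega_1\ge1/5000$.

Let $T\ge100$, and let $k$ be current at $x^T$. Each earlier level $k'$ was current at $s_{k'}-1$ or $s_{k'}$ consecutive iterates. By Lemma C.1(iv), the iterates $x^1,x^2$ and those whose current level is below $k-1$ form an initial segment of length at most $0.03T$. The weights are nondecreasing. So some level $\kappa\in\{k-1,k\}$ is current on iterates of total weight $\Omega\ge0.45$.

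We have $\bar b^{(\kappa)}-\bar b^{(\kappa+1)}=\Omega$. On these iterates, $e^{(\kappa)}$ is within $0.02$ of an alternating sign. An alternating sum of monotone weights is at most $\omega_T\le0.02$ in absolute value. Therefore
$$|\bar e^{(\kappa)}|\le(1-\Omega)+0.02\,\Omega+0.02\le0.6.$$
The two amplifiers have the same average, so $\bar B_{\kappa,0}\ge10\cdot0.45\cdot0.64-2=0.88$.

In both cases, (9) bounds the gap below by an absolute constant. This proves part (ii). ∎
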